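# Minimax Learning of Conditional Treatment Effects on Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional distributional treatment effects (CDTEs) describe how a treatment changes risk, given covariates. Existing learners attain the oracle rate, set by the smoothness of the effect alone, when squared nuisance errors are negligible. We find the exact nuisance smoothness at which the oracle exponent stops being attainable, and the best exponent below it. The results cover randomized experiments in every dimension and at all Hölder smoothness levels. The minimax exponent depends on the risk measure through an integer $k$. It equals 2 for the super-quantile, 3 for the entropic value-at-risk and the $\chi^2$ risk, 4 for generic $f$-divergence risks, and $2m$ for a mixture of $m$ super-quantiles. These measures share one oracle threshold, below which their rates form an infinite, strictly ordered hierarchy. The upper bound weights a bias-corrected pseudo-outcome by a Hessian determinant, so that it can be estimated from $k+1$ neighboring observations. The lower bound shows that smaller groups of neighbors carry almost no information about the effect.

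## 1 INTRODUCTION

A treatment can leave a subgroup's mean outcome unchanged and still make its worst outcomes much worse. A CDTE measures this by comparing a risk measure of the two potential outcomes at each covariate value. Kallus and Oprescu (2023) showed how to learn CDTEs directly, which matters because the effect is often simpler than either treatment arm. Their error is that of an oracle regression plus a remainder that is quadratic in the nuisance errors.

For the mean, randomization removes this remainder. For risk measures it does not, because the squared error of a conditional quantile or dual variable survives. Suppose the nuisances are $s$-smooth and the effect is $\gamma$-smooth in $d$ covariates. With rate-optimal nuisance estimates, the resulting guarantee is
$$n^{-\gamma/(2\gamma+d)}+n^{-2s/(2s+d)}.\tag{1}$$
This leaves open how rough the nuisances can be before the oracle rate is lost, and what can be achieved after that.

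We answer both questions. Write $\bar s=\max(s,1)$ and $\underline s=\min(s,1)$. The minimax error is $n^{-r_k+o(1)}$, where
$$r_k=\min\left\{\frac{\gamma}{2\gamma+d},\ \ \frac{1+k\bar s}{2+d/\gamma+kd/(2\underline s)}\right\}\tag{2}$$
and $k$ is an integer that we call the *order* of the risk measure.

| Risk measure | Order $k$ | $r_k$ at $d=\gamma=10$, $s=1$ |
|---|---|---|
| Super-quantile | 2 | 3/13 |
| Entropic value-at-risk; Cressie–Read risks, including $\chi^2$ | 3 | 4/18 |
| Generic $f$-risk, such as Jensen–Shannon | 4 | 5/23 |
| Mixture of $m$ super-quantiles | $2m$ | $(2m+1)/(10m+3)$ |

In this numerical example the oracle exponent is $1/3$, and (1) gives $1/6$. One might expect the answer to be the minimax exponent for conditional average treatment effects (CATEs) in observational studies (Kennedy et al., 2024), which is $1/4$ here. None of the listed risk measures attains it, even under randomization.

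The hierarchy comes from the Hessian of the optimization problem that defines the risk. For the super-quantile, this is the conditional density at the quantile. It never appears in the pseudo-outcome, and existing guarantees do not require it to be smooth in the covariates. Removing the quadratic bias, however, requires its inverse. We avoid the inversion by clearing denominators, which gives an estimating equation of degree $k+1$ in local averages. Our lower bound shows that no estimator avoids the cost of this degree.

## 2 PROBLEM SETUP

We observe $n$ independent copies of $Z=(X,A,Y)\in[0,1]^d\times\{0,1\}\times[0,1]$, where $Y=Y(A)$. Treatment is independent of the potential outcomes given $X$, and the probabilities $e_a(x)=\mathbb P(A=a\mid X=x)$ are known. Hence the law $F_{a,x}$ of $Y(a)$ given $X=x$ is also the law of $Y$ given $X=x$ and $A=a$.

**Notation.** We write $\|\cdot\|$ for the $L_2(P_X)$ norm. The Hölder norm $\|f\|_{\mathcal C^s}$ bounds all derivatives of order at most $\lceil s\rceil-1$, together with the Hölder constants, of exponent $s-\lceil s\rceil+1$, of the highest ones. *Smooth* without an index means infinitely differentiable. A function is *additive* if it is a sum of functions of single coordinates. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$ or on the distribution in the model.

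## 3 RISK MEASURES AND THEIR ORDER

We study statistics defined by minimization. Fix a compact interval $\mathcal K$, a compact box $\mathcal H\subset\mathbb R^m$ with $m\ge1$, and a bounded measurable loss $g:[0,1]\times\mathcal H\to\mathbb R$. Also fix a smooth *link* $\Gamma:\mathcal K\times\mathcal H\to\mathbb R$ with $\partial_\kappa\Gamma>0$.

**Definition 1 (Variational Statistics).** A law $F$ has parameter $\nu=(\kappa,h)\in\mathcal K\times\mathcal H$ if its *gap*
$$\Delta_F(h')=\mathbb E_F[g(Y,h')]-\Gamma(\kappa,h')$$
is nonnegative on $\mathcal H$ and vanishes at $h'=h$. Let $\nu_a^*(x)=(\kappa_a^*(x),h_a^*(x))$ be the parameter of $F_{a,x}$. The CDTE is
$$\theta(x)=\kappa_1^*(x)-\kappa_0^*(x).$$

For the identity link $\Gamma(\kappa,h)=\kappa$, this says that $\kappa=\min_h\mathbb E_F[g(Y,h)]$.

**Definition 2 (Order).** Let $\chi=\partial_\kappa^2\Gamma/\partial_\kappa\Gamma$. The order is $k=2m$ if $\chi\equiv0$, and $k=2m+1$ otherwise.

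A statistic can have several representations. Our upper bound holds for each of them. The lower bound shows that the ones below are sharp.

### 3.1 Example 1: Super-Quantiles and Their Mixtures

For distinct levels $\tau_j\in(0,1)$ and positive weights $\pi_j$ summing to one, take the identity link and
$$g(y,h)=\sum_{j=1}^m\pi_j\Big(h_j+\frac{(y-h_j)_+}{1-\tau_j}\Big),\qquad\mathcal H\subset(0,1)^m.$$
Then $\kappa$ is a mixture of super-quantiles and $h$ collects the quantiles (Rockafellar and Uryasev, 2000). The order is $2m$. The case $m=1$ is the conditional super-quantile treatment effect.

### 3.2 Example 2: Entropic and Cressie–Read Risks

The entropic value-at-risk (EVaR) at radius $\delta$ is $\min_{h>0}h^{-1}(\log\mathbb Ee^{hY}+\delta)$ (Ahmadi-Javid, 2012). It corresponds to
$$g=e^{hy},\qquad\Gamma=e^{h\kappa-\delta},\qquad\chi=h.$$

A Cressie–Read risk is $\min_h\{h+c_\delta(\mathbb E(Y-h)_+^p)^{1/p}\}$, with $p>1$ and a constant $c_\delta>1$ (Duchi and Namkoong, 2021). The $\chi^2$ risk has $p=2$. It corresponds to
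$$g=c_\delta^p(y-h)_+^p,\qquad\Gamma=(\kappa-h)^p,\qquad\chi=\frac{p-1}{\kappa-h},$$
where we take $\mathcal H\subset(0,1)$ and $\min\mathcal K>\max\mathcal H$. Both families have order 3.

### 3.3 Example 3: Generic $f$-Risks

The risk generated by an $f$-divergence has the identity link, $h=(\beta,\lambda)$ with $\beta>0$, and
$$g(y,h)=\delta\beta+\lambda+\beta f^*\big((y-\lambda)/\beta\big),$$
where $f^*$ is the convex conjugate. The order is 4.

We call $f$ *generic* if $f^*$ is real analytic on the relevant range and solves no nonzero linear differential equation with polynomial coefficients. The Jensen–Shannon divergence, with $f^*(z)=-\log(2-e^z)$, is generic (Appendix B). The divergences of Example 2 are not.

## 4 RELATED LITERATURE

**Learning CDTEs.** Kallus and Oprescu (2023) introduced the pseudo-outcomes from which we start. Related first-order methods for conditional super-quantiles include Olma (2021) and Yu et al. (2025). Jin and Syrgkanis (2025) show that squared nuisance errors are unavoidable for certain scalar functionals when only nuisance accuracy is known. Zhang et al. (2026) construct higher-order estimators of unconditional quantile effects. These works do not give minimax rates for conditional effects on risk measures.

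**Minimax rates for CATEs.** Building on Robins et al. (2008), Kennedy et al. (2024) obtained the CATE exponent $(1+d/(2\gamma)+d/(4s))^{-1}$ for rough nuisances. Their upper bound imposes conditions on the covariate density. Hou and Li (2026) study the role of that density, and Liu and Neykov (2026) study global loss. As in this literature, we use the fact that a smooth effect can be estimated under any positive local weights. Estimating products on separate folds follows Newey and Robins (2018).

**Variance estimation.** The closest technical precedent is variance estimation with a rough mean (Wang et al., 2008; Shen et al., 2020). For a constant variance and a rough design, Dobriban et al. (2026) give a two-scale estimator. Aronow and Lopatto (2026) identify the exponent $2(s+1)/(d+4)$ for $1<s<d/4$, using a moment-matching lower bound. This is the formal case $k=1$, $\gamma=\infty$ of (2). The two-scale idea, and moment matching through a rough weight, should be credited to that work. The new elements here are the dependence on $k$, the determinant weights that attain it, and the coloring argument that proves it necessary.

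## 5 DETERMINANT-WEIGHTED PSEUDO-OUTCOME REGRESSION

Let $\hat\nu_a=(\hat\kappa_a,\hat h_a)$ be pilot estimates, which we treat as fixed. Define
$$\psi_a(Z;\kappa,h)=\kappa+\frac{\mathbb I[A=a]}{e_a(X)}\,\frac{g(Y,h)-\Gamma(\kappa,h)}{\partial_\kappa\Gamma(\kappa,h)}.$$
Then $\psi=\psi_1(Z;\hat\nu_1(X))-\psi_0(Z;\hat\nu_0(X))$ is the first-order pseudo-outcome. Its leading bias is the conditional mean of $\frac12\sum\sigma\,u^\top Ju$, summed over the following four *blocks*. All entries are evaluated at the pilot.

| Block ($a=0,1$) | Error $u$ | Score $G$ | Curvature $J$ | Coefficient $\sigma$ |
|---|---|---|---|---|
| $h_a$ | $h_a^*-\hat h_a$ | $-\nabla_h\psi_a$ | $\nabla_h^2\psi_a$ | $2a-1$ |
| $\kappa_a$ | $\kappa_a^*-\hat\kappa_a$ | $\psi_a-\hat\kappa_a$ | $1$ | $(2a-1)\chi(\hat\nu_a)$ |

If $g$ has three bounded derivatives in $h$, the derivatives in the table are exact, and we put $B=1$. Otherwise, fix a small $\iota>0$ and put $B=n^{2\iota}$. We then use finite differences with step $n^{-\iota}$, of an order high enough that their error on smooth functions is $O(1/n)$. In both cases $J$ is symmetric, and $G$ and $J$ are $O(B)$.

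We use three nested dyadic partitions: *windows* of side $H$, *coarse cubes* $C$ of side $\ell$, and *fine cubes* $I$ of side $\ell\rho$. Let $x_I$ be the center of $I$. For any cube $D$, write
$$\langle f\rangle_D=\mathbb E\big[f(Z)\,\mathbb I[X\in D]\big]/\operatorname{vol}(D).$$

For a given block, let $\Phi(x)b$ parametrize the vector-valued polynomials of degree less than $s$, in coordinates rescaled to $C$. The coarse approximation to the block's error is
$$\tilde u=\Phi\,\Sigma_C^{-1}\langle\Phi^\top G\rangle_C,\qquad\Sigma_C=\langle\Phi^\top J\Phi\rangle_C.\tag{3}$$
On a fine cube $I\subset C$, we approximate $\langle\sigma u^\top Ju\rangle_I$ by
$$Q_I=\big\langle\sigma(2\tilde u^\top G-\tilde u^\top J\tilde u)\big\rangle_I+\sigma(x_I)\,\langle G-J\tilde u\rangle_I^\top\langle J\rangle_I^{-1}\langle G-J\tilde u\rangle_I.\tag{4}$$
Our cubes will hold at most a constant number of observations on average, so these inverses cannot be estimated consistently. We therefore multiply through by their determinants.

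**Definition 3 (Weighted Pseudo-Outcome).** Let $J_a$ be the curvature of block $h_a$. Set
$$W_I=\det\langle J_0\rangle_I\,\det\langle J_1\rangle_I\,\langle1\rangle_I^{\,k-2m}\prod_{\rm blocks}(\det\Sigma_C)^2,\qquad N_I=W_I\Big(\langle\psi\rangle_I-\frac12\sum_{\rm blocks}Q_I\Big).$$

### 5.1 The CDTE Learning Algorithm

On each window, let $\phi$ be the vector of monomials of degree less than $\gamma$, in coordinates rescaled to the window. Put $D_I=W_I\langle\phi\rangle_I$. Both $N_I$ and $D_I$ are polynomials in cube averages of known functions, so they have unbiased estimators.

**Algorithm 1 (Determinant-Weighted CDTE Learner).**

1. Split the data into a fixed number of equal folds. Fit the pilot on the first few (Section 5.2).
2. Expand $N_I$ and $D_I$ into monomials. Replace the $l$-th factor of each monomial by its sample version on the $l$-th remaining fold. Call the results $\hat N_I$ and $\hat D_I$.
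3. On each window, solve $\sum_I\phi(x_I)(\hat N_I-\hat D_I^\top\hat b)=0$.
4. Return $\hat\theta=\phi^\top\hat b$, clipped to a known bound on $|\theta|$. Return zero wherever a step is undefined.

### 5.2 Nuisance Estimation

The pilot is a polynomial of degree less than $s$ on each dyadic cube of side $\ell_0\asymp n^{-1/(2s+d)}$. On each such cube, let $\hat R(h)$ be the sample mean of $\mathbb I[A=a]g(Y,h)/e_a(X)$, for $h$ in a grid of mesh $1/n$.

Start from the largest $\hat\kappa\in\mathcal K$ with $\Gamma(\hat\kappa,\cdot)\le\hat R$ on the grid, and from a minimizer $\hat h$ of $\hat R-\Gamma(\hat\kappa,\cdot)$. Then take a fixed number of Newton steps. Each step adds the plug-in version of (3), computed on that cube from a fresh fold.

## 6 GUARANTEES FOR LEARNING

Fix $0<s\le\gamma<\infty$ and constants $L,L_0,L_1,\dots$. The model $\mathcal P$ consists of the distributions satisfying the following conditions.

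**Assumption 1 (Smoothness and Curvature).**

- The density of $X$ lies in $[1/L,L]$, and $e_a\ge1/L$.
- $\|\nu_a^*\|_{\mathcal C^s}\le L$ and $\|\theta\|_{\mathcal C^\gamma}\le L$. The values of $\nu_a^*$ are at distance at least $1/L$ from the boundary of $\mathcal K\times\mathcal H$.
- $\Delta_{F_{a,x}}(h)\ge|h-h_a^*(x)|^2/L$ on $\mathcal H$.
- For every $j$, the derivatives of order $j$ of $h\mapsto\mathbb E_{F_{a,x}}[g(Y,h)]$ are bounded by $L_j$.

The last condition is automatic for EVaR and generic $f$-risks when the $L_j$ are large. For the other examples it holds when the outcome density is uniformly smooth in $y$. No smoothness in $x$ is assumed for the Hessians or for the covariate density.

**Theorem 1 (Polynomial Estimating Equation).** *Suppose Assumption 1 holds and $\ell\lesssim\rho\le1$. Suppose that, on $C$, the pilot is a polynomial of degree less than $s$ with uniform error at most $\epsilon$, where $\epsilon$ is sufficiently small and $\epsilon\gtrsim\ell^s+n^{-1/2}$. Then $W_I\asymp1$ and*
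$$|N_I-W_I\langle\theta\rangle_I|\lesssim\epsilon^3+\ell^{2s}\rho^{2\underline s}.$$
*Moreover, $N_I$ and $D_I$ are polynomials of degree $k+1$ in averages over $I$. Their degree in averages over $C$ is bounded in terms of $(m,d,s)$.*

Shrinking the fine cubes reduces the bias, but makes it harder to find $k+1$ observations in one cube. The following choice balances the two effects:
$$H\asymp n^{-r_k/\gamma},\qquad\ell\asymp n^{-1/d},\qquad\rho^{2\underline s}\asymp\min\{1,\ n^{2s/d-r_k}\}.\tag{5}$$

**Theorem 2 (Upper Bound).** *For every $\varepsilon>0$, Algorithm 1 with (5) and sufficiently small $\iota$ satisfies*
$$\sup_{P\in\mathcal P}\big(\mathbb E\|\hat\theta-\theta\|^2\big)^{1/2}\lesssim n^{-r_k+\varepsilon}.$$
*If $g$ has three bounded derivatives in $h$, as for EVaR and generic $f$-risks, this holds with $\varepsilon=0$.*

## 7 LIMITS OF LEARNING

Let $\mathfrak R_n=\inf_{\hat\theta}\sup_{P\in\mathcal P}(\mathbb E\|\hat\theta-\theta\|^2)^{1/2}$. A lower bound needs the nuisances to be free to vary.

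Call a density on $[0,1]$ *regular* if it is bounded above and away from zero, its parameter $(\kappa^\circ,h^\circ)$ is interior, and its gap is smooth and at least a positive multiple of $|h-h^\circ|^2$.

**Assumption 2 (Richness).** For $a=0,1$ there are a regular density $f_a^\circ$, with parameter $\nu_a^\circ$, and smooth local coordinates $v^{(a)}$ on $\mathcal H$, centered at $h_a^\circ$, with the following properties.

1. Near $h_a^\circ$, the gap equals $|v^{(a)}|^2$ and each $\Gamma(\kappa,\cdot)$ is additive in $v^{(a)}$.
2. For every $N$ and every additive polynomial $\pi$ of degree at most $N$, there is a bounded $\mu$ with $\int\mu=0$ such that $h\mapsto\int g(y,h)\mu(y)\,dy$ is smooth and equals $\pi(v^{(a)})+O(|v^{(a)}|^{N+1})$.
3. If $k=2m+1$, then $\chi(\nu_0^\circ)\ne\chi(\nu_1^\circ)$.

This is a condition on the statistic, not on the data. In the results below, $L,L_0,L_1,\dots$ exceed thresholds that depend only on the statistic.

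**Theorem 3 (Lower Bound).** *Under Assumption 2, $\mathfrak R_n\gtrsim n^{-r_k-\varepsilon}$ for every $\varepsilon>0$, even when $e_0=e_1=1/2$.*

**Corollary 4 (The Hierarchy).** *Consider any statistic in Examples 1–3, with $f$ generic in Example 3. Suppose the box $\mathcal K\times\mathcal H$ admits a smooth regular density. Then $\mathfrak R_n=n^{-r_k+o(1)}$, with $k$ as in the table of Section 1.*

**Remark 1.** The second fraction in (2) is a weighted average of $\gamma/(2\gamma+d)$ and $2s/d$, and the weight on the latter increases with $k$. The oracle exponent is therefore attainable exactly when
$$s\ge\frac{d\gamma}{2(2\gamma+d)}.$$
The guarantee (1) needs $s\ge d\gamma/(2\gamma+2d)$, which is up to twice as much. Below our threshold, $r_k$ decreases strictly in $k$ and tends to $2s/d$. Thus coherent risk measures have infinitely many distinct minimax exponents at the same smoothness levels.

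The hierarchy does not rely on a rough covariate density.

**Theorem 5 (Known Design).** *For the identity link, modify $\mathcal P$ as follows: $X$ is uniform, and the $\mathcal C^s$ bound is imposed on $h_a^*$ but not on $\kappa_a^*$. Theorems 2 and 3 hold in this model too.*

**Remark 2.** The lower bound rests on a pigeonhole argument. A change in the effect can be imitated by random fluctuations in any one of $k$ nuisance coordinates, which we call *colors*. The likelihood of an observation is a sum of terms, each sensitive to at most one color. In the expanded likelihood, each close neighbor therefore blocks at most one color. An observation with fewer than $k$ close neighbors always has a free color in which to hide the change.

## 8 CONCLUDING REMARKS

Direct learning of treatment effects on risk measures tolerates rougher nuisances than first-order theory suggests. Past the exact threshold, the choice of risk measure changes the polynomial rate: super-quantile effects are easier to learn than EVaR effects, which are easier than generic $f$-risk effects. Appendix C describes what these results leave open.

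## References

Ahmadi-Javid, A. (2012). Entropic value-at-risk: A new coherent risk measure. *J. Optim. Theory Appl.* 155.

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Dobriban, E., Mukherjee, R., Robins, J. M. and Wang, Z. (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

Duchi, J. C. and Namkoong, H. (2021). Learning models with uniform performance via distributionally robust optimization. *Ann. Statist.* 49.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Kallus, N. and Oprescu, M. (2023). Robust and agnostic learning of conditional distributional treatment effects. *AISTATS*. arXiv:2205.11486.

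Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Olma, T. (2021). Nonparametric estimation of truncated conditional expectation functions. arXiv:2109.06150.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. *J. Risk* 2.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* 48.

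Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* 36.

Yu, M., Tan, K. M., Wang, H. J. and Zhou, W.-X. (2025). Deep neural expected shortfall regression with tail-robustness. arXiv:2511.08772.

Zhang, Y., Liu, L. and Zhang, Z. (2026). Higher-order debiased estimators for general treatment models. arXiv:2606.01706.

## A PROOFS OF MAIN THEOREMS

Write $r=r_k$ and take $n$ large. Substituting (2) into (5) gives
$$nH^d\rho^{kd}\asymp n^{2r},\qquad n^{-2s/d}\rho^{2\underline s}\lesssim n^{-r}.\tag{6}$$
In particular, $nH^d\to\infty$ and $\rho\ge\rho^k\gtrsim n^{-1/d}$.

### A.1 Proof of Theorem 1

A bar denotes a conditional mean given $X=x$. By Definition 1,
$$\bar\psi_a(\kappa,h)=\kappa+\frac{\Delta_{F_{a,x}}(h)+\Gamma(\kappa_a^*,h)-\Gamma(\kappa,h)}{\partial_\kappa\Gamma(\kappa,h)}.$$
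This function has bounded derivatives of every order. At $\nu_a^*$ its value is $\kappa_a^*$ and its gradient vanishes. Its Hessian there is block diagonal, with blocks $\chi(\nu_a^*)$ and $\nabla^2\Delta_{F_{a,x}}(h_a^*)/\partial_\kappa\Gamma(\nu_a^*)$. The second block is uniformly positive definite by Assumption 1.

Finite differences add an error $O(1/n)=O(\epsilon^2)$. By Taylor's theorem, each $\bar J$ has eigenvalues bounded above and away from zero, and
$$\bar G=\bar Ju+O(\epsilon^2),\qquad\bar\psi=\theta+\tfrac12\sum_{\rm blocks}\sigma\,u^\top\bar Ju+O(\epsilon^3).\tag{7}$$
Hence $\Sigma_C$ and $\langle J\rangle_I$ are also uniformly bounded and positive definite, and $W_I\asymp1$.

Fix a block. Since the pilot is a polynomial on $C$, we can write $u=\Phi b+R$, where $R$ is a Taylor remainder of the true nuisance. It satisfies $|R|\lesssim\ell^s$ on $C$, and its oscillation on $I$ is $O(\ell^s\rho^{\underline s})$. By (3) and (7),
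$$u^\perp:=u-\tilde u=R-\Phi\Sigma_C^{-1}\big\langle\Phi^\top(\bar JR+O(\epsilon^2))\big\rangle_C.$$
Therefore
$$\sup_C|u^\perp|\lesssim\ell^s+\epsilon^2,\qquad\operatorname{osc}_Iu^\perp\lesssim(\ell^s+\epsilon^2)\rho^{\underline s}.\tag{8}$$

Both $u^\perp$ and $\tilde u$ are $O(\epsilon)$. By (7), the first term of (4) equals
$$\langle\sigma u^\top Ju\rangle_I-\langle\sigma\,u^{\perp\top}Ju^\perp\rangle_I+O(\epsilon^3).$$
Up to $O(\epsilon^3)$, the second term is $\sigma(x_I)$ times
$$\langle Ju^\perp\rangle_I^\top\langle J\rangle_I^{-1}\langle Ju^\perp\rangle_I=\langle u^{\perp\top}Ju^\perp\rangle_I-\min_w\big\langle(u^\perp-w)^\top J(u^\perp-w)\big\rangle_I,$$
where $w$ ranges over constant vectors. By (8), the minimum is $O(\ell^{2s}\rho^{2\underline s}+\epsilon^4)$.

Finally, $\operatorname{osc}_I\sigma\lesssim\epsilon+(\ell\rho)^{\underline s}\lesssim\epsilon+\rho^{2\underline s}$. Combining these estimates gives
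$$Q_I=\langle\sigma u^\top Ju\rangle_I+O(\epsilon^3+\ell^{2s}\rho^{2\underline s}).$$
With (7), this proves the bias bound.

For the degree, write each inverse as an adjugate divided by a determinant. Expression (4) is quadratic in $\tilde u$, so $(\det\Sigma_C)^2$ clears its coarse denominator. It is homogeneous of degree one in fine averages. Its fine denominator is $\det\langle J_a\rangle_I$ for block $h_a$, and $\langle1\rangle_I$ for both $\kappa$ blocks. The $\kappa$ blocks contribute zero when $k=2m$. Thus $W_I$, which has degree $k$ in fine averages, clears every denominator. ∎

### A.2 Proof of Theorem 2

**The pilot.** The bounds in this step hold simultaneously on all pilot cubes with probability $1-O(n^{-2})$, by Bernstein's inequality and a union bound.

Fix a point $x$ in a pilot cube and put $\xi=\ell_0^{\underline s}\log n$. Assumption 1 and $n\ell_0^d\asymp\ell_0^{-2s}$ give, on the grid,
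$$|h-h_a^*(x)|^2/L-O(\xi)\le\hat R(h)-\Gamma(\kappa_a^*(x),h)\le O(|h-h_a^*(x)|^2+\xi).$$
Since $\partial_\kappa\Gamma$ is bounded away from zero, the initial errors are $O(\xi)$ for $\kappa$ and $O(\sqrt\xi)$ for $h$. Both are polynomially small.

In a Newton step, the sample averages have errors $O(B\ell_0^s\sqrt{\log n})$, which is polynomially small for small $\iota$. Apply the first bound in (8) to the pilot cube. A step turns an error $\epsilon$ into $O(\epsilon^2+B\ell_0^s\sqrt{\log n})$. After a fixed number of steps, Theorem 1 applies with
$$\epsilon\asymp B\,n^{-s/(2s+d)}\sqrt{\log n}.$$

We claim that $r<3s/(2s+d)$. If $2s/d\ge\gamma/(2\gamma+d)$, then
$$\frac3{2+d/s}\ge\frac3{6+2d/\gamma}>r.$$
Otherwise, put $q=k\bar s/2\ge1$. Then $r=(1+2q)/(2+d/\gamma+qd/s)$, which decreases in $q$, so $r\le3/(2+d/\gamma+d/s)$. This proves the claim. It follows that $\epsilon^3\lesssim B^3n^{-r}$.

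**Variance.** Condition on such a pilot and fix a window. Consider one monomial in $N_I$ or $D_I$, of degree $D$. Its estimated factors are independent. A fine factor has second moment $O(B^2\rho^{-d})$, and a coarse factor has second moment $O(B^2)$.

Two sample averages over disjoint cubes, from a fold of size $n'$, satisfy $\mathbb E[\hat f\hat f']=(1-1/n')\,\mathbb E\hat f\,\mathbb E\hat f'$. The covariance of the estimated monomials for $I$ and $I'$ is therefore, in absolute value, at most a constant times
$$B^{2D}\times\begin{cases}\rho^{-(k+1)d}&\text{if }I=I',\\1&\text{if }I\ne I'\text{ lie in the same coarse cube},\\1/n&\text{otherwise.}\end{cases}$$
The first two cases make up fractions $(\ell\rho/H)^d$ and at most $(\ell/H)^d$ of all pairs.

Let $\hat S$ and $\hat T$ be the averages of $\phi(x_I)\hat D_I^\top$ and $\phi(x_I)\hat N_I$ over the window, with means $S$ and $T$. By (6), their entries have variance
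$$O\big(B^{2D}/(nH^d\rho^{kd})\big)=O(B^{2D}n^{-2r}),$$
where $D$ is now the largest degree. It does not depend on $\iota$.

**Conclusion.** Up to $O(\ell/H)$, the matrix $S$ is the average of $W_I\langle1\rangle_I\phi(x_I)\phi(x_I)^\top$. Hence $\|S^{-1}\|_{\rm op}\lesssim1$. Choose a bounded $b$ with $|\theta-\phi^\top b|\lesssim H^\gamma$ on the window. Theorem 1 and (6) give $|T-Sb|\lesssim B^3n^{-r}$.

If $\|\hat S-S\|_{\rm op}$ is below a small constant, then
$$|\hat\theta(x)-\theta(x)|\lesssim\|\hat S-S\|_{\rm op}+|\hat T-T|+B^3n^{-r}.$$
Otherwise the same bound follows from clipping. The mean squared error at every $x$ is therefore $O((B^6+B^{2D})n^{-2r}+n^{-2})$. Taking $\iota$ small, or $B=1$ in the differentiable case, completes the proof. ∎

### A.3 Proof of Theorem 3

The proof has three parts. We build a submodel whose density splits into colors. We then imitate a change of the effect by a signed combination of local nuisance changes. Finally, we turn these signed combinations into probability priors.

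#### A.3.1 A submodel with $k$ active colors

Draw a *location* $x$ uniformly from the left half $[0,\frac12)\times[0,1]^{d-1}$, and then a *response* $O=(S,A,Y)$ with $S\in\{0,1\}$. Set $X=x$ if $S=1$, and $X=x+(\frac12,0,\dots,0)$ otherwise. Observing $Z$ is equivalent to observing $(x,O)$.

Fix $N\ge2$. Applying Assumption 2(2) to a basis gives a linear map $\pi\mapsto\mathcal L_a\pi=\mu$. For a pair $\pi=(\pi_0,\pi_1)$ of additive polynomials of degree at most $N$, define the function of the response
$$[\pi]=\tfrac S2\,(\mathcal L_A\pi_A)(Y).$$
Number the coordinates of $(v^{(0)},v^{(1)})$ as $v_1,\dots,v_{2m}$. A polynomial in $v_j$ is regarded as a pair whose entry in the other arm is zero. Let $T_a(z,v^{(a)})$ be the Taylor polynomial of degree $N$ at zero of $\Gamma(\kappa_a^\circ+z,h)-\Gamma(\kappa_a^\circ,h)$. It is additive in $v^{(a)}$.

For $\eta=(\eta_0,\dots,\eta_{2m})$ and a scalar $\vartheta$, define
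$$\begin{aligned}w_*&=\tfrac{1-S}2f_A^\circ(Y),\\w_0&=\tfrac{2S-1}2f_A^\circ(Y)+\big[\big(T_a(\eta_0+a\vartheta,v^{(a)})-|v^{(a)}|^2\big)_{a=0,1}\big],\\w_{ji}&=\big[(v_j-\eta_j)^i\big],\qquad1\le j\le2m,\quad2\le i\le N.\end{aligned}$$
Let $b$ range over the indices $0$ and $(j,i)$. A *state* is $\omega=(\eta,c)$, and we put
$$p(\omega,\vartheta)=w_*+\sum_bc_bw_b.\tag{9}$$
The base state $\omega^\circ$ has $\eta=0$ and $c_0^\circ=c_{j2}^\circ=\frac12$, with all other coefficients zero. Then $p(\omega^\circ,0)=f_A^\circ(Y)/4$. Near this point, $p$ is a probability density bounded above and away from zero.

Give $w_0$ the color $0$ and $w_{ji}$ the color $j$. Each $w_b$ is a polynomial in the coordinate of $\eta$ of its own color, and does not depend on the other coordinates. Write $w_b^{(o)}$ for its $o$-th derivative in that coordinate. The *active* colors are $1,\dots,2m$, together with $0$ when $k=2m+1$. There are $k$ of them.

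**Lemma 1.** *The following hold in a fixed neighborhood of $(\omega^\circ,0)$.*

*(a) There is a density $p^\dagger=p+O((|\eta|+|\vartheta|)^N)$, uniformly in $O$, under which $\mathbb P(S=1)=c_0$ and $A$ is a fair coin independent of $S$. Given $S=0$, arm $a$ has density $f_a^\circ$. Given $S=1$, it has $\kappa_a=\kappa_a^\circ+\eta_0+a\vartheta$, its $h_a$ has coordinates $v_j=\eta_j$, and it satisfies the last two conditions of Assumption 1.*

*(b) For every active color $j$ there are smooth scalar coefficients $\mu_{b,o}(\omega,\vartheta)$ such that*
$$\partial_\vartheta p=\sum_b\sum_{o=0}^2\mu_{b,o}\,w_b^{(o)},\tag{10}$$
*and terms with $o=2$ occur only for $b$ of color $j$.*

*Proof.* (a) Under (9), given $S=1$, arm $a$ has density $f_a^\circ+\mathcal L_a\pi_a$, where
$$\pi_a=T_a(\eta_0+a\vartheta,v^{(a)})-|v^{(a)}|^2+\sum_{j,i}\frac{c_{ji}}{c_0}(v_j-\eta_j)^i$$
and $j$ runs over that arm. So $\mathbb Eg(Y,h)-\Gamma(\kappa_a,h)$ equals the last sum plus Taylor remainders. Its value and gradient at $h_a$ are $O((|\eta|+|\vartheta|)^N)$.

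Consider the map from an affine $\pi$ to the value and gradient at $h_a$ of $\int g(y,\cdot)\mathcal L_a\pi(y)\,dy$. It is invertible at $\eta=0$, and hence nearby. Adding to $\pi_a$ an affine polynomial of size $O((|\eta|+|\vartheta|)^N)$ therefore makes the value and gradient vanish exactly. This defines $p^\dagger$.

The resulting gap is a small $C^2$ perturbation of the base gap. It retains quadratic growth, near $h_a$ by its Hessian and elsewhere by uniform closeness.

For the derivative bounds, let $M_j^\circ$ bound the $j$-th derivatives for the base densities. Let $M_{N,j}$ bound those for $\mathcal L_a\pi$ when the coefficients of $\pi$ are at most one. Take $L_j\ge M_j^\circ+1+\max_{N\le j}M_{N,j}$. For each fixed $N$, a small enough neighborhood then satisfies all the bounds.

(b) Every additive polynomial is its value at $v_j=\eta_j$ plus a combination of the powers $(v_j-\eta_j)^i$, $i\ge1$. These powers correspond to $-\frac12w_{j2}^{(1)}$ and to the $w_{ji}$. Modulo these terms, $[\pi]$ is therefore determined by the pair of values of $\pi_0$ and $\pi_1$. At the base point, the relevant pairs are as follows.

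| Function | Pair of values |
|---|---|
| $w_0^{(1)}$ | $(\partial_\kappa\Gamma(\nu_0^\circ),\ \partial_\kappa\Gamma(\nu_1^\circ))$ |
| $w_{j2}^{(2)}$ | $(2,0)$ or $(0,2)$ |
| $w_0^{(2)}$ | $(\partial_\kappa^2\Gamma(\nu_0^\circ),\ \partial_\kappa^2\Gamma(\nu_1^\circ))$ |

The first pair has positive entries, so it spans $\mathbb R^2$ together with the second. If color $0$ is active, it also does so with the third, by Assumption 2(3). These facts persist nearby. Since $\partial_\vartheta p$ has the form $[\pi]$, solving a $2\times2$ linear system gives (10). ∎

**Reduction to testing.** Place $\asymp H^{-d}$ disjoint windows of side $H=n^{-r/\gamma}$ in the left half. On each, take a smooth bump $\zeta$ of height $\vartheta_n$, obtained by rescaling a fixed bump supported in the middle third.

For each window we construct two priors on fields of states $\omega(x)$. Under the first, $\vartheta(x)=0$. Under the second, $\vartheta(x)=\zeta(x)$. Outside the windows the state is $\omega^\circ$. The CDTE is $\kappa_1^\circ-\kappa_0^\circ+\vartheta(x)$.

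Use independent priors across windows. Suppose they are supported on $\mathcal P$, and that switching one window changes the data law by at most $1/2$ in total variation. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then gives $\mathfrak R_n\gtrsim\vartheta_n$. By conditioning on the other windows, it suffices to treat one window.

If $r=\gamma/(2\gamma+d)$, take $\omega\equiv\omega^\circ$ and let $\vartheta_n$ be a small multiple of $n^{-r}$. The two response densities differ by $O(\vartheta_n)$. The Kullback–Leibler divergence is $O(nH^d\vartheta_n^2)$, which is small, and the theorem follows.

From now on assume $r<\gamma/(2\gamma+d)$. Fix $\iota\in(0,1)$, let $\rho^{2\underline s}=n^{2s/d-r}$, and set
$$\ell=n^{-(1+\iota)/d},\qquad\alpha=\frac{\ell^s}{\log n},\qquad\vartheta_n=n^{-r-(2s/d+2)\iota},\qquad K=\lceil3/\iota\rceil.$$
Choose $N$ so that $n(\alpha+\vartheta_n)^N\to0$. Constants may depend on $\iota$. Extend $p$ and the $\mu_{b,o}$ to all $\eta$ by projecting $\eta$ onto a small box around zero.

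#### A.3.2 Imitating a change of the effect

Cover the support of $\zeta$ by disjoint grid cubes of side $\ell$, called *cores*. The concentric cubes of side $3\ell$ are *patches*. They lie inside the window because $\ell=o(H)$.

A set of locations in a patch is *crowded* if it contains distinct points $x_1,\dots,x_q$, with $2\le q\le K$, such that
$$\prod_{l=2}^q\frac{|x_l-x_1|}{\ell}\le(12\sqrt d)^K\rho^k.$$
For $t\in[0,1]$ and an observation $(x_i,O_i)$, let $p_i$ be $p(\omega(x_i),t\zeta(x_i))$ evaluated at $O_i$.

**Lemma 2.** *For each patch $P$ there are a measure $\mathfrak m_P$ of mass at most $n^{-\iota}$ on a set of marks $e$, updates $U_e$ of the field of states, and weights $\varsigma(e,t)\in[-1,1]$, with the following properties.*

*(a) $U_e$ acts only on $P$, and the new state at $x$ depends only on $e$, $x$ and the old state at $x$. It keeps $c$ in the neighborhood of Lemma 1. It adds to $\eta$ a function supported in $P$, with supremum $O(\alpha)$ and $\mathcal C^s$ norm $O(1/\log n)$.*

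*(b) Take at most $K$ distinct locations in $P$, at which $\eta=O(\alpha)$, and let $F_t(\omega)=\prod_ip_i$. Then*
$$\Big|\int\varsigma(e,t)F_t(U_e\omega)\,\mathfrak m_P(de)+\sum_{i:\,x_i\in\rm core}\partial_tp_i\prod_{i'\ne i}p_{i'}\Big|\lesssim\vartheta_n\,\mathbb I[\text{the locations are crowded}].\tag{11}$$
*In particular, taking no locations gives $\int\varsigma(e,t)\,\mathfrak m_P(de)=0$.*

*Proof.* Rescale lengths by $1/\ell$. Let $\varphi_0$ be a smooth cutoff that is supported inside $P$ and equals one on the core.

*Step 1: extracting coefficients.* Fix $1\le q\le K$, indices $b_1,\dots,b_q$, and $o\in\{0,1,2\}$. Let $j$ be the color of $b_1$. Take functions $\lambda_1,\dots,\lambda_q$ of $(x,\omega)$ bounded by one, and functions $\xi_1,\dots,\xi_o$ on $P$ with $\mathcal C^s$ norm at most one. For real parameters $\tau_0,\dots,\tau_q,\tau_1',\dots,\tau_o'$, update the state on $P$ by
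$$c\leftarrow\tau_0c^\circ+\sum_{l=1}^q\tau_l\lambda_l(x,\omega(x))\,\mathbf e_{b_l},\qquad\eta_j\leftarrow\eta_j+\alpha\varphi_0(x)\sum_{i=1}^o\tau_i'\xi_i(x),$$
where $\mathbf e_b$ is a unit coordinate vector. Property (a) holds when the parameters lie in a small fixed neighborhood of $(1,0,\dots,0)$.

On that neighborhood, the updated $F_t$ is a polynomial of bounded degree in the parameters. By Lagrange interpolation, each of its coefficients is a fixed finite linear combination of its values there.

Put $\Xi=\prod_l\lambda_l(x_l,\omega_l)\prod_i\xi_i(z_i)$. By (9), the coefficient of $\tau_1\cdots\tau_q\tau_1'\cdots\tau_o'$ is $\alpha^o\,\mathcal T[\Xi]$, where
$$\mathcal T[\Xi]=\sum_{\substack{i_1,\dots,i_q\\\text{distinct}}}\ \sum_{l_1,\dots,l_o\le q}\Xi\cdot\prod_{i=1}^o\varphi_0(z_i)\cdot\Big(\partial_{l_1}\cdots\partial_{l_o}\prod_{l=1}^qw_{b_l}(O_{i_l})\Big)\prod_{i\notin\{i_1,\dots,i_q\}}w_*(O_i).$$
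Here the $l$-th argument of $\Xi$ is $(x_{i_l},\omega(x_{i_l}))$, and $z_1,\dots,z_o$ are the locations of the factors numbered $l_1,\dots,l_o$. The operator $\partial_l$ differentiates the $l$-th factor in $\eta_j$.

Say that a general $\Xi$ has *cost* $\Lambda$ if it is an integral of such products, each multiplied by a function of $t$ bounded by one, against a measure of mass $\Lambda$. By linearity, $\mathcal T[\Xi]$ then has the form $\int\varsigma(e,t)F_t(U_e\omega)\,\mathfrak m(de)$, with $\mathfrak m$ of mass $O(\alpha^{-o}\Lambda)$. Costs add under sums and, up to constants, multiply under products.

*Step 2: functions of small cost.* A function $f(t,x_l,\omega_l)$ that is bounded and has a bounded $t$-derivative has cost $O(1)$, because
$$f(t)=f(0)+\int_0^1\mathbb I[t'\le t]\,\partial_tf(t')\,dt'.$$
Let $\varphi$ be a fixed smooth, compactly supported function, and let $\rho'\le1$. By Fourier inversion, $\varphi((x_l-x_1)/\rho')$ has cost $O(1)$. Likewise $\varphi((z-x_1)/\rho')$ has cost $O(\rho'^{-s})$, because a sinusoid of frequency $\xi/\rho'$ has $\mathcal C^s$ norm $O((1+|\xi|/\rho')^s)$.

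Take a smooth $\varphi_1\ge0$, supported in $\{3\sqrt d\le|x|\le12\sqrt d\}$, such that $\sum_{\rho'}\varphi_1(x/\rho')=1$ for $0<|x|\le3\sqrt d$. The sum is over dyadic $\rho'\le1$. Let $\varphi_2$ be smooth, compactly supported away from zero, and equal to one on the support of $\varphi_1$. Define
$$E_{\rho'}(z;x_1,x_l)=\begin{cases}1-\varphi_2\big((z-x_1)/\rho'\big)&\text{if }s\le1,\\[4pt]1-\dfrac{(z-x_1)^\top(x_l-x_1)}{|x_l-x_1|^2}\,\varphi_2\big((x_l-x_1)/\rho'\big)&\text{if }s>1.\end{cases}$$
Wherever $\varphi_1((x_l-x_1)/\rho')\ne0$, this function equals one at $z=x_1$ and zero at $z=x_l$. Its cost is $O(\rho'^{-\underline s})$. For $s>1$, this holds because $x\varphi_2(x/\rho')/|x|^2$ is $1/\rho'$ times a dilate of a fixed smooth, compactly supported function.

*Step 3: choosing a color.* Expand each $p_{i'}$ in (11) by (9), and insert the partition of unity. The sum in (11) becomes a sum, over $q$, indices $b_2,\dots,b_q$ and dyadic scales $\rho_2,\dots,\rho_q$, of the terms
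$$\frac1{(q-1)!}\sum_{\substack{i_1,\dots,i_q\\\text{distinct}}}\Xi_0\cdot\partial_\vartheta p_{i_1}\prod_{l=2}^qw_{b_l}(O_{i_l})\prod_{i\notin\{i_1,\dots,i_q\}}w_*(O_i),\tag{12}$$
where
$$\Xi_0=\mathbb I[x_1\in{\rm core}]\,\zeta(x_1)\prod_{l=2}^qc_{b_l}(x_l)\,\varphi_1\Big(\frac{x_l-x_1}{\rho_l}\Big).$$
The terms with $\prod_l\rho_l<\rho^k$ vanish unless the locations are crowded. Their sum is $O(\vartheta_n)$, since the partition of unity is nonnegative. We cancel all remaining terms exactly. There are $O(\log^Kn)$ of them.

Fix such a term. For each color $j$, let $R_j$ be the product of the $\rho_l$, $l\ge2$, for which $b_l$ has color $j$. Then $\prod_jR_j\ge\rho^k$ and each $R_j\le1$. Hence every $R_j\ge\rho^k$, and **at least one of the $k$ active colors has $R_j\ge\rho$**. Expand $\partial_\vartheta p_{i_1}$ by (10), using that color.

For each resulting summand $(b_1,o)$, with $j$ the color of $b_1$, take
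$$\Xi=\Xi_0\,\mu_{b_1,o}(\omega_1,t\zeta(x_1))\prod_{i=1}^o\ \prod_{\substack{l\ge2\\b_l\text{ has color }j}}E_{\rho_l}(z_i;x_1,x_l).$$
In $\mathcal T[\Xi]$, a derivative falling on a factor $l\ge2$ contributes nothing. If that factor has another color, its derivative is zero. If it has color $j$, then $E_{\rho_l}$ vanishes at its location. Thus $\mathcal T[\Xi]/(q-1)!$ is exactly the corresponding part of (12).

The mass needed is $O(\vartheta_n\alpha^{-o}R_j^{-o\underline s})$. For $o=2$ we have $R_j\ge\rho$. For $o=1$ we have $R_j^{\underline s}\ge\rho^{k\underline s}\gtrsim n^{-\underline s/d}\ge\alpha$. The total mass is therefore
$$O\big(\vartheta_n\,\alpha^{-2}\rho^{-2\underline s}\log^Kn\big)=O(n^{-2\iota}\log^{K+2}n),$$
which is at most $n^{-\iota}$ for large $n$. Collecting these measures and reversing the signs proves the lemma. ∎

#### A.3.3 From signed updates to priors

For each patch, take an independent Poisson process of events $(e,T)$ with intensity $\mathfrak m_P(de)\,dT$ on $T\in[-2K,1]$. Start from $\omega^\circ$ and apply the updates in time order. Let $\omega_t$ be the field at time $t$. For $t\in[0,1]$, put
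$$M_t^P=e^{t|\mathfrak m_P|}\prod_{(e,T)\text{ in }P,\ 0\le T\le t}\varsigma(e,T),\qquad M=\prod_PM_1^P,$$
where $|\mathfrak m_P|$ is the total mass. Since $\int\varsigma\,d\mathfrak m_P=0$, each $M_t^P$ has mean one.

Let $\Pi_0$ be the law of $\omega_0$. Let $\Pi_1$ be the signed measure $\mathbb E[M\,\mathbb I[\omega_1\in\cdot\,]]$.

**The signed measure is nearly a probability.** Join two events if their patches intersect, and call the connected components *clusters*. The field $\omega_1$ depends on the times only through their order within each cluster. We may therefore replace $M$ by its conditional mean $\bar M$, given the marks and those orders. It factorizes as
$$\bar M=e^{\sum_P|\mathfrak m_P|}\prod_{\text{clusters }\mathcal D}\Upsilon(\mathcal D),\qquad|\Upsilon|\le1.$$
For a cluster of size $q$, all its times are negative with conditional probability at least $1-q/(2K+1)$. In that case its product of weights is one. Hence $\Upsilon\ge1-2q/(2K+1)>0$ for $q\le K$.

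Let $\mathcal B$ be the event that some cluster has more than $K$ events. Then $\bar M\ge0$ outside $\mathcal B$.

To control $\mathcal B$, we use the multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4). For a Poisson process $\mathcal N$ with intensity $\mathfrak n$, it states that
$$\mathbb E\sum_{\mathcal D\subset\mathcal N,\,|\mathcal D|=q}f(\mathcal D,\mathcal N\setminus\mathcal D)=\frac1{q!}\int\mathbb Ef(\mathcal D,\mathcal N)\,d\mathfrak n^{q}(\mathcal D),\qquad f\ge0.$$
Deleting a whole cluster cannot decrease $|\bar M|$. There are at most $n^2$ patches, and each meets a bounded number of others. A connected set of $q$ labeled events contains one of $q^{q-2}$ spanning trees. Therefore
$$\mathbb E[|\bar M|\,\mathbb I_{\mathcal B}]\le\mathbb E|\bar M|\sum_{q>K}\frac{q^{q-2}}{q!}\,n^2\,\big(O(n^{-\iota})\big)^q=o(1)\,\mathbb E|\bar M|.$$
Also $\mathbb E|\bar M|\le1+2\,\mathbb E[|\bar M|\,\mathbb I_{\mathcal B}]$, and $\bar M$ is bounded. It follows that $\mathbb E[|\bar M|\,\mathbb I_{\mathcal B}]=o(1)$. The same count gives $\mathbb P(\mathcal B)=o(1)$.

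Restrict both measures to the complement of $\mathcal B$ and normalize. This gives probability priors $\tilde\Pi_0$ and $\tilde\Pi_1$, within $o(1)$ of $\Pi_0$ and $\Pi_1$ in total variation.

**The priors are supported on the model.** Outside $\mathcal B$, each location receives at most $K$ updates. Hence $|\eta|\lesssim\alpha$ and $\|\eta\|_{\mathcal C^s}=o(1)$. Also $\|\zeta\|_{\mathcal C^\gamma}\lesssim\vartheta_nH^{-\gamma}=o(1)$, and $\gamma\ge s$.

By Lemma 1(a), the responses $p^\dagger$ define a distribution in $\mathcal P$. Its covariate density is $2c_0$ on the left half and $2(1-c_0)$ on the right half. Replacing $p^\dagger$ by $p$ changes the law of the sample by $O(n(\alpha+\vartheta_n)^N)=o(1)$. It remains to compare the mixtures of $p$ under $\Pi_0$ and $\Pi_1$, conditionally on the locations.

**The mixtures are close.** Join two sample locations if they lie in a common patch. The expected number of connected sets of $K+1$ locations is $O(n(n\ell^d)^K)=o(1)$. So, with probability $1-o(1)$, every component has at most $K$ locations.

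Distinct components meet disjoint sets of patches. Since the $M_1^P$ are independent with mean one, both mixture densities factorize over components.

Fix a component, and let $F_t=\prod_ip_i$ over its observations. Let $M_t$ be the product of the $M_t^P$ over the boundedly many patches that meet it, so $|M_t|\lesssim1$. Put $Q_t=\mathbb E[M_tF_t(\omega_t)]$. The component's two mixture densities are $Q_0$ and $Q_1$. Both integrate to one, and $Q_0\gtrsim1$.

Apply the forward equation of the jump process. The derivative of $e^{t|\mathfrak m_P|}$ cancels the rate of leaving the current state, so
$$Q_1-Q_0=\int_0^1\mathbb E\Big[M_t\Big(\partial_tF_t(\omega_t)+\sum_P\int\varsigma(e,t)F_t(U_e\omega_t)\,\mathfrak m_P(de)\Big)\Big]dt.$$
These patches contain more than $K$ events with probability $O(n^{-\iota K})=O(n^{-3})$, and the integrand is bounded. Otherwise Lemma 2 applies to each patch, because factors outside that patch are unchanged by its updates. Every location with $\zeta\ne0$ lies in exactly one core. Thus
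$$|Q_1-Q_0|\lesssim\vartheta_n\,\mathbb I[\text{the component meets a crowded patch}]+n^{-3}.$$

Let $V$ be the number of crowded patches. Within a bounded region, the set $\{\prod_{l=2}^q|z_l|\le\tau\}$ has volume $O(\tau^d\log^{q-2}(1/\tau))$ for small $\tau$, as polar coordinates show. There are $O((H/\ell)^d)$ patches and $n\ell^d\le1$. By (6),
$$\mathbb EV\lesssim nH^d\rho^{kd}\log^Kn\asymp n^{2r}\log^Kn.$$
Hence $\vartheta_n^2V\to0$ in probability. For the full conditional mixture densities $\mathbf Q_0$ and $\mathbf Q_1$,
$$\int\frac{\mathbf Q_1^2}{\mathbf Q_0}=\prod_{\rm components}\Big(1+\int\frac{(Q_1-Q_0)^2}{Q_0}\Big)\le\exp\big(O(\vartheta_n^2V+n^{-5})\big).$$
By Cauchy–Schwarz, $\int|\mathbf Q_1-\mathbf Q_0|=o(1)$ on a set of locations of probability $1-o(1)$. The data laws under $\tilde\Pi_0$ and $\tilde\Pi_1$ are therefore $o(1)$ apart in total variation.

Assouad's lemma gives $\mathfrak R_n\gtrsim\vartheta_n$. Since $\iota$ is arbitrary, the theorem follows. ∎

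### A.4 Proof of Theorem 5

**Upper bound.** For the identity link, $\bar\psi_a(\kappa,h)=\kappa_a^*+\Delta_{F_{a,x}}(h)$ for every $\kappa$. Take $\hat\kappa_a$ constant and omit the $\kappa$ blocks. Then (7) holds with $\epsilon$ the error of $\hat h_a$ alone.

Initialize $\hat h_a$ by minimizing $\hat R$. Given the covariates, the mean of $\hat R(h)$ is a constant plus an average of gaps, so the initial error is again $O(\sqrt\xi)$. The rest of Sections A.1 and A.2 is unchanged.

**Lower bound.** Let $x=X$ be uniform on the whole cube. Set $S\equiv1$, delete $\eta_0$, and use
$$w_*=\tfrac12f_A^\circ(Y)+\big[(a\vartheta-|v^{(a)}|^2)_{a=0,1}\big],\qquad w_0=[(1,1)],$$
with $c_0^\circ=0$ and $c_{j2}^\circ=1$. The $w_{ji}$ are as before.

The correction in Lemma 1(a) now gives $\kappa_a=\kappa_a^\circ+c_0+a\vartheta$. Lemma 1(b) holds with $w_0$, whose pair of values is $(1,1)$, in place of $w_0^{(1)}$. Lemma 2 requires only that $w_*$ not depend on the state and that each $w_b$ depend on at most one coordinate of $\eta$. Both remain true, so Sections A.3.2 and A.3.3 apply. ∎

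## B APPLICATIONS OF THEOREM 3

We prove Corollary 4 by checking Assumption 2. Let $f^\circ$ be a smooth regular density.

Part 2 of the assumption follows once the total mass and the relevant derivatives of $h\mapsto\int g(y,h)\mu(y)\,dy$ at $h^\circ$ are linearly independent as functionals of $\mu\in C_c^\infty(0,1)$. Finitely many independent functionals can be given arbitrary values. For such $\mu$, the integral is smooth in $h$ in every example.

### B.1 Super-Quantiles and Their Mixtures

Take $f_0^\circ=f_1^\circ=f^\circ$. The gap is $\sum_j\Delta_j(h_j)$, where each $\Delta_j$ has a nondegenerate minimum of value zero at $h_j^\circ$. The coordinates $v_j=\operatorname{sign}(h_j-h_j^\circ)\sqrt{\Delta_j}$ satisfy part 1.

Modulo the total mass, the value and the pure derivatives are represented by a nonconstant continuous piecewise linear function, the indicators $\mathbb I[y>h_j^\circ]$, and the Dirac masses at the $h_j^\circ$ with their derivatives. Since the $h_j^\circ$ are distinct, these and the constant function are linearly independent. All mixed derivatives vanish. Hence part 2 holds, and $k=2m$.

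### B.2 Entropic and Cressie–Read Risks

Here $m=1$, so the same choice of coordinate gives part 1.

For EVaR, the functions $1$ and $y^ie^{h^\circ y}$, $i\ge0$, are linearly independent. For a Cressie–Read risk, a linear dependence would make $(y-h^\circ)_+^p$ a distributional solution on $(0,1)$ of a nonzero linear differential equation with constant coefficients. Such solutions are analytic, and this function is not. So part 2 holds at every interior $h^\circ$.

Take $f_0^\circ=f^\circ$. The affine correction in Lemma 1(a) produces a nearby smooth regular density $f_1^\circ$ with the same $\kappa$ and a different $h$. In both families this changes $\chi$. Hence part 3 holds, and $k=3$.

### B.3 Generic $f$-Risks

Take $f_0^\circ=f_1^\circ=f^\circ$. The gap has a nondegenerate minimum, so the Morse lemma gives smooth coordinates in which it equals $|v|^2$. The identity link does not depend on $h$, so part 1 holds.

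Put $z=(y-\lambda)/\beta$. Then
$$\partial_\beta^i\partial_\lambda^{j-i}\big(\beta f^*(z)\big)=(-1)^j\beta^{1-j}z^i(f^*)^{(j)}(z)+\cdots,$$
where the omitted terms are lower derivatives of $f^*$ with coefficients polynomial in $z$. Suppose these functions and the constant were linearly dependent. The terms of highest order $j$ would give $(f^*)^{(j)}$ a nonzero polynomial coefficient. Differentiating once to remove the constant would then contradict genericity. So every Taylor polynomial can be realized, part 2 holds, and $k=4$.

For the Jensen–Shannon divergence, $(f^*)'(z)=e^z/(2-e^z)$ has poles at all the points $\log2+2\pi i\mathbb Z$. In any linear equation of order $j\ge1$, the term $(f^*)^{(j)}$ has the strongest singularity at each of these points. Its polynomial coefficient would therefore have infinitely many zeros. Thus this divergence is generic. ∎

## C LIMITATIONS

We determine the minimax exponent, not the subpolynomial factors. The algorithm uses known smoothness levels and many folds. It is meant to establish attainability rather than to serve as a practical default.

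For super-quantiles and Cressie–Read risks, the upper bound uses arbitrar
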